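# Regularized Nonconvex Mixed Variational Inequalities: A Diameter Proof of Convergence in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Balooee's convergence theorem for the proximal method applied to regularized nonconvex mixed variational inequalities. The hypotheses are the original ones: a finite-dimensional space, continuous data, a skew-symmetric bifunction, an operator pseudomonotone with respect to it, and a nonempty solution set. The key observation is that, of two cluster points at maximal distance, at least one is a solution. No quantitative descent estimate, summation or proof that the step lengths vanish is needed. The same argument allows the existence of a solution to be replaced by boundedness of the iterates.

**Keywords** Regularized nonconvex mixed variational inequalities · Proximal method · Pseudomonotonicity · Cluster points · Convergence analysis

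**Mathematics Subject Classification** 47J20 · 47J25 · 49J40 · 65K15

## 1 Introduction

The proximal method of Martinet [1] and Rockafellar [2] solves a variational inequality through a sequence of regularized problems. Iusem and Sosa [3] proved its convergence for pseudomonotone equilibrium problems on convex sets, and Khatibzadeh and Mohebbi [4] studied it in Hadamard spaces.

On uniformly prox-regular sets, which need not be convex, schemes of this kind were proposed by Noor [5]. Balooee [6] identified errors in that work and introduced the regularized nonconvex mixed variational inequality (RNMVI). His main result [6, Theorem 3.1] concerns solvable finite-dimensional problems with continuous data. It states that the proximal iterates converge to a solution under pseudomonotonicity and skew-symmetry assumptions.

The proof in [6] follows the standard pattern, which also appears in recent work such as [7]. Given a solution $p$, one establishes

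$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\|u_{n+1}-u_n\|^2. \tag{1}$$

One then sums over $n$, deduces that $u_{n+1}-u_n\to0$, and uses this to identify the cluster points.

Our first aim is to replace this chain by one choice: take two cluster points as far apart as possible. If neither were a solution, the pair would violate pseudomonotonicity. This argument does not refer to a known solution, so it also shows, under the remaining hypotheses, that every bounded sequence of iterates converges to a solution. Our second aim is to treat the explicit scheme of [6] in a similar way, when its monotonicity hypothesis holds at every solution. The proofs use only elementary compactness. Section 4 explains which ingredients are classical.

## 2 Preliminaries and Basic Facts

Let $\mathcal H$ be a finite-dimensional real Hilbert space, let $K\subseteq\mathcal H$ be nonempty and closed, and fix $r\in\,]0,+\infty]$, with $1/\infty=0$. In [6], $K$ is also uniformly $r$-prox-regular. We shall not use that property.

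We use two elementary facts. First, the cluster points of a bounded sequence in $K$ form a nonempty compact subset of $K$. Second, the law of cosines holds:

$$2\langle a-b,v-b\rangle=\|a-b\|^2+\|b-v\|^2-\|a-v\|^2,\qquad\forall a,b,v\in\mathcal H. \tag{2}$$

## 3 Formulations, Algorithms and Convergence Results

Given $T:K\to\mathcal H$ and $\varphi:K\times K\to\mathbb R$, put

$$F(u,v):=\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2+\varphi(v,u)-\varphi(u,u).$$

The problem RNMVI asks for $u\in K$ such that $F(u,v)\ge0$ for all $v\in K$. We write $S$ for its solution set.

Fix $\rho>0$. We call $(a,b)\in K\times K$ a *step* if

$$\rho F(b,v)\ge\langle a-b,v-b\rangle,\qquad\forall v\in K. \tag{3}$$

In particular, $(b,b)$ is a step exactly when $b\in S$.

**Algorithm 3.1** [6, Algorithm 3.1] Starting from $u_0\in K$, choose $u_{n+1}$ so that $(u_n,u_{n+1})$ is a step, for $n=0,1,2,\dots$.

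As in [6], the results concern any sequence generated by the algorithm. Existence and uniqueness of the steps are not asserted.

**Definition 3.1** [6, Definitions 3.1 and 3.2]

(a) $T$ is *pseudomonotone with respect to* $\varphi$ if, for all $x,y\in K$, the inequality $F(x,y)\ge0$ implies

$$\langle Ty,x-y\rangle+\frac{\|Ty\|}{2r}\|x-y\|^2\le\varphi(y,x)-\varphi(x,x).$$

(b) $\varphi$ is *skew-symmetric* if

$$\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge0,\qquad\forall x,y\in K.$$

The convergence proof uses two rules about the sign of $F$.

**Proposition 3.1** *Let $\varphi$ be skew-symmetric, let $T$ be pseudomonotone with respect to $\varphi$, and let $x,y,v\in K$.*

(i) *If $F(x,y)\ge0$, then $F(y,x)\le0$.*

(ii) *If $(a,b)$ is a step with $a\ne b$ and $\|a-v\|\le\|b-v\|$, then $F(b,v)>0$.*

*Proof* For (i), Definition 3.1 gives

$$F(y,x)\le\varphi(y,x)-\varphi(x,x)+\varphi(x,y)-\varphi(y,y)\le0.$$

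For (ii), the right-hand side of (3) is positive by (2). □

The case $S\neq\emptyset$ of the next result is [6, Theorem 3.1].

**Theorem 3.1** *Let $\mathcal H$ be finite-dimensional and let $T$ and $\varphi$ be continuous. Suppose that $\varphi$ is skew-symmetric and $T$ is pseudomonotone with respect to $\varphi$. Let $\{u_n\}$ be generated by Algorithm 3.1. If $S\ne\emptyset$, or if $\{u_n\}$ is bounded, then $\{u_n\}$ converges to a point of $S$.*

*Proof* If $p\in S$, then $F(u_{n+1},p)\le0$ by (i). By (ii), $u_{n+1}$ either equals $u_n$ or is closer to $p$. Thus

$$\{\|u_n-p\|\}\ \text{is nonincreasing for every }p\in S. \tag{4}$$

Under either hypothesis, then, $\{u_n\}$ is bounded. Choose cluster points $x,y$, possibly equal, with $\|x-y\|$ maximal.

Take a subsequence $u_{n_k}\to x$ along which $u_{n_k-1}$ also converges, say to $x'$. By continuity, $(x',x)$ is a step, and by maximality, $\|x'-y\|\le\|x-y\|$. If $x\notin S$, then $x'\ne x$, and (ii) gives $F(x,y)>0$. Symmetrically, if $y\notin S$, then $F(y,x)>0$.

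By (i), these two inequalities cannot both hold. Hence some cluster point belongs to $S$, and by (4) the whole sequence converges to it. □

We turn to the explicit scheme. Call $(a,b)\in K\times K$ an *explicit step* if

$$\rho\Big(\langle Ta,v-b\rangle+\frac{\|Ta\|}{2r}\|v-b\|^2+\varphi(v,b)-\varphi(b,b)\Big)\ge\langle a-b,v-b\rangle,\qquad\forall v\in K. \tag{5}$$

Again, $(b,b)$ is an explicit step exactly when $b\in S$.

**Algorithm 3.2** [6, Algorithm 3.2] Starting from $u_0\in K$, choose $u_{n+1}$ so that $(u_n,u_{n+1})$ is an explicit step, for $n=0,1,2,\dots$.

**Definition 3.2** [6, Definition 3.3(e)] Let $\alpha>0$ and $\beta\ge0$ (the value $\beta=0$ is admitted here). The operator $T$ is *partially $(\alpha,\beta)$-mixed relaxed and strongly monotone of type* (I) if

$$\langle Tx-Ty,z-y\rangle\ge-\alpha\|z-x\|^2+\beta\|z-y\|^2,\qquad\forall x,y,z\in K. \tag{6}$$

**Proposition 3.2** *Let $\varphi$ be skew-symmetric, let $p\in S$, and let $(a,b)$ be an explicit step with $a\ne b$. If (6) holds with $2\alpha\rho<1$ and $\beta\ge(\|Tp\|+\|Ta\|)/(2r)$, then $\|b-p\|<\|a-p\|$.*

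*Proof* Put $v=p$ in (5) and add $\rho F(p,b)\ge0$. Skew-symmetry and (6) give

$$\langle a-b,p-b\rangle\le\rho\big(\beta\|b-p\|^2-\langle Ta-Tp,b-p\rangle\big)\le\alpha\rho\|a-b\|^2<\tfrac12\|a-b\|^2.$$

Now apply (2). □

**Theorem 3.2** *Let $\mathcal H$ be finite-dimensional, let $T$ and $\varphi$ be continuous, let $\varphi$ be skew-symmetric, and let $S\ne\emptyset$. Let $\{u_n\}$ be generated by Algorithm 3.2, with $M:=\sup_n\|Tu_n\|<\infty$ and $\rho\in\,]0,\frac1{2\alpha}[$. Suppose that, for every $p\in S$, condition (6) holds with $\beta=(\|Tp\|+M)/(2r)$. Then $\{u_n\}$ converges to a point of $S$.*

*Proof* Proposition 3.2 gives (4), so $\{u_n\}$ is bounded. Fix $p\in S$, choose a cluster point $x$ farthest from $p$, and construct $x'$ as in the proof of Theorem 3.1. By continuity, $(x',x)$ is an explicit step and $\|Tx'\|\le M$. Since $\|x'-p\|\le\|x-p\|$, Proposition 3.2 forces $x'=x$. Hence $x\in S$, and (4) gives $u_n\to x$. □

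## 4 Earlier Proofs and Some Further Comments

We first check that our conventions lose nothing from [6, Theorem 3.1].

*Remark 4.1* In [6], $\varphi$ formally takes values in $\mathbb R\cup\{+\infty\}$. The expression in Definition 3.1(b) is defined at $y=x$ only if $\varphi(x,x)$ is finite. The inequality then forces every $\varphi(x,y)$ to be finite. So a skew-symmetric bifunction is real-valued.

*Remark 4.2* The continuity of $\varphi$ "in both arguments" required in [6] may be read as joint or as separate continuity. Our proofs cover both readings. Indeed, if $\varphi$ is separately continuous and $b_k\to b$, skew-symmetry gives

$$\varphi(b_k,b_k)\ge\varphi(b_k,b)+\varphi(b,b_k)-\varphi(b,b)\longrightarrow\varphi(b,b).$$

This is enough to pass to the limit in (3) and (5).

The next comment concerns only the explicit scheme.

*Remark 4.3* In [6, Theorem 3.2], the condition on $\beta$ is inherited from a proposition about a given solution. The proof there applies that proposition both to an initial solution and to a cluster point. We have therefore read the condition as holding at every solution, and with this reading our Theorem 3.2 is that result. We make no claim when the condition is assumed at just one solution.

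We now compare the proof of Theorem 3.1 with earlier arguments. Property (4) is Fejér monotonicity, and its use at the beginning and end of the proof is classical. The simplification lies between these two uses. The remainder term in (1), the bound on $\sum_n\|u_{n+1}-u_n\|^2$, and the limit $u_{n+1}-u_n\to0$ are all dispensed with. The same two sign rules yield both (4) and a cluster point in $S$.

Summation can also be avoided through the descent theory of Zangwill [8] and Meyer [9], or the theory of paracontractions of Elsner, Koltracht and Neumann [10]. There one shows that a merit function, here the distance to a known solution, is constant on the cluster set and decreases strictly away from the solutions. Passing to the limit in pairs of consecutive iterates is borrowed from that theory, and our proof of Theorem 3.2 is a variant of it. Specialized to Algorithm 3.1, that theory would give a proof of about the same length as ours. Our gain over it is in ingredients rather than length: the diameter argument needs no merit function and no known solution.

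Using the diameter of an invariant set is a familiar device in metric fixed point theory; see Kirk [11]. For maximal monotone operators, the equivalence of solvability and boundedness of the proximal sequence is due to Rockafellar [2]. We are not aware of an earlier proof that applies pseudomonotonicity to a diametral pair of cluster points.

## 5 Conclusions

In finite dimensions, with continuous data, pseudomonotonicity and skew-symmetry, convergence of the proximal method for a solvable RNMVI follows from two sign rules and the choice of two cluster points at maximal distance. Under the same structural hypotheses, the proof shows that three conditions on a generated sequence are equivalent: the problem has a solution, the sequence is bounded, and the sequence converges to a solution.
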